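\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{A Square-Root Law for the Length of Shill-Proof Public Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We determine how many moves a revenue-optimal public auction needs when the seller can bid through shills, in the model of Komo, Kominers, and Roughgarden. There are $N\ge2$ bidder positions, with $N$ fixed. Values are i.i.d.\ draws from a fixed smooth, strictly regular distribution on $[0,1]$, rounded to $M$ levels. Auctions are deterministic, only the winner pays, ties follow a fixed priority, and strategies are pure. The shortest optimal auction that is ex post incentive compatible and weakly shill-proof has $\Theta(\sqrt M)$ moves. It saves time by having bidders announce the least significant digits of their values. If bids only place values in intervals, as in the English auction, then $\Theta(M)$ moves are needed. Both lower bounds also cover equilibria in which shills bid. Under Bayesian incentives, a number of moves independent of $M$ suffices, provided that the winner's price may fall with its own value.
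\end{abstract}

\section*{Overview}
Marsh \cite{Marsh} shows that a shill's public bid can change a real bidder's belief about later positions, so that one auction in the model of Komo, Kominers, and Roughgarden (KKR) \cite{KKR} has equilibria with and without shilling. That auction is fast, since each position acts at most once. It is not revenue optimal, and its best responses depend on beliefs. The English auction is optimal, weakly shill-proof, and ex post incentive compatible, but it passes through the possible values one at a time.

KKR ask whether these three properties require many rounds. They rule out auctions in which each bidder moves once. They also show that an arbitrarily small fraction of the English auction's rounds suffices for suitably chosen distributions \cite[Theorems~5.2 and~4.5]{KKR}. We find the order of growth for every distribution in a smooth regular class.

The \emph{length} of an auction is the largest number of moves in a play. Bids are \emph{ordered} if the values consistent with a bidder's actions always form an interval. Weak shill-proofness means that, on the equilibrium path, shills act like real bidders with value zero. Section~\ref{sec:model} gives the full definitions.

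\begin{theorem}\label{thm:main}
Fix $N\ge2$ positions, a membership probability $p\in(0,1)$, and a distribution on $[0,1]$ with a positive $C^1$ density whose virtual value has positive derivative. Round values down to multiples of $1/M$. Consider deterministic public auctions in which only the winner pays, with pure strategies and a fixed priority for ties. As $M\to\infty$, the least length of an auction with an optimal, weakly shill-proof equilibrium is as follows.
\begin{center}\upshape
\begin{tabular}{@{}lcc@{}}
\toprule
Incentives of real bidders & Ordered bids & Arbitrary bids\\
\midrule
Dominant strategy & $\Theta(M)$ & $\Theta(M)$\\
Ex post & $\Theta(M)$ & $\Theta(\sqrt M)$\\
Bayesian & $\Theta(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds remain valid without weak shill-proofness. The $O(\sqrt M)$ auction asks only binary questions and has the second-price outcome. In the $O(1)$ auction, the winner's price is nondecreasing in its rivals' values but may fall with its own value.
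\end{theorem}

The middle row is the main result. A bidder who announces the last $k$ binary digits of its value needs to be questioned only at every $2^k$th price. These digits also tell the seller how far the price can be pushed at no risk. The auction therefore requests each new digit only after every remaining position has run enough risk of winning to cancel that gain.

Our second result concerns auctions of Marsh's form. As in his example, the decisive shill is the first of three, and it knows which later positions are real.

\begin{proposition}\label{prop:once}
In the setting of Theorem~\ref{thm:main}, require each position to move at most once and the winner's price to be nondecreasing in its rivals' values. For all large $M$, an auction with an optimal, weakly shill-proof equilibrium exists if and only if $N=2$.
\end{proposition}

\section{The model}\label{sec:model}
Each of the positions $1,\dots,N$ is independently real with probability $p$, and $R$ is the set of real positions. An auction is a finite deterministic game tree in which every action is public and only the winner pays. A real bidder knows its own value and has quasilinear utility. The seller knows $R$, controls all other positions, and maximizes expected payments from real bidders. An equilibrium is a pure perfect Bayesian equilibrium in which the shills may deviate jointly.

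\paragraph{Values.}
Let $F$ have a positive $C^1$ density $f$ on $[0,1]$. Assume that $\varphi(z)=z-(1-F(z))/f(z)$ satisfies $\varphi'\ge\kappa>0$, and let $r^*\in(0,1)$ be its zero. Put $\eps=1/M$. Real values are independent draws from $F$, rounded down to $V=\{0,\eps,\dots,1-\eps\}$. A posted price $z\in V$ earns $\pi(z)=z(1-F(z))$ from one bidder. Since $\pi'=-\varphi f$, the discrete virtual value \cite{Elkind} is
\[
\psi(v)=\frac{\pi(v)-\pi(v+\eps)}{F(v+\eps)-F(v)}
=\frac{\int_v^{v+\eps}\varphi f}{\int_v^{v+\eps}f}.
\]
It is increasing and at least $\varphi(v)$. Fix a reserve $r$ that maximizes $\pi$ on $V$. Then $|r-r^*|<\eps$, and $\psi(v)\ge0$ for $v\ge r$. Throughout, $M$ is large and $C$ denotes a constant that depends only on $N$ and $F$ and may change from line to line. Because $\pi'(r^*)=0$,
\begin{equation}\label{eq:flat}
\pi(r)-\pi(z)\le C(z-r+\eps)^2\qquad(z\ge r).
\end{equation}

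\paragraph{Optimality.}
Label positions so that higher indices win ties. Position $i$ with value $v_i$ has \emph{score} $s_i=v_i+i\eps/(N+1)$. Its \emph{threshold price} is the least multiple of $\eps$ that, as its value, would put its score above $r$ and all other scores. A real bidder \emph{leads} if its score exceeds $r$ and all other real scores. An equilibrium is \emph{optimal} if a real bidder wins exactly when it leads, no real bidder pays more than its value, and expected revenue equals that of threshold prices with shill values set to zero. This is Myerson's optimal revenue \cite{Myerson,Elkind}.

\paragraph{Incentives.}
An equilibrium is \emph{weakly shill-proof} if, for every $R$ and all real values, the play is the one that would occur if the shills were real with value zero. Unlike the stronger equality of complete contingent strategies verified in \cite{Marsh}, this does not prescribe a shill's action after the seller's own deviation.

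Every equilibrium has Bayesian incentives. It has \emph{ex post} incentives if no real bidder could gain by deviating even if it knew $R$ and all values. It has \emph{dominant strategy} incentives if each real type's strategy is a best response to all strategies of the other positions. A value of position $i$ is \emph{consistent} with a history if a real $i$ with that value would take all of $i$'s actions in that history. Bids are ordered if every such set of consistent values is an interval of $V$.

\section{The auction}\label{sec:auction}
The \emph{digit auction} keeps a set of survivors, a clock $c$, and a spacing $\delta$. Initially all positions survive, $c=r$, and $\delta=\eps$. Each survivor's value modulo $\delta$ is public. The current \emph{leg length} is
\[
\ell=A\sqrt\delta,
\]
where $A\ge3$ is a constant chosen in Section~\ref{sec:shills}. The following steps repeat.
\begin{enumerate}
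\item \emph{Roll call.} Each survivor says whether its score exceeds $c$, and leaves if it does not. If nobody remains, there is no sale. If one position remains, it wins and pays the least value that would put its score above $c$.
\item \emph{Digits.} If every survivor has completed a leg at the current spacing, each announces its value modulo $2\delta$, and $\delta$ doubles. This announcement is one more binary digit of $Mv_i$.
\item \emph{Leg.} Two survivors are chosen by a fixed rule as \emph{runners}, at least one of whom has not completed a leg at the current spacing. The clock rises from $c$ to $c+\ell$. Whenever it reaches a score that is still possible for a runner, that runner says whether this is its score. If so, the runner leaves and the clock stops there. If neither leaves, both have \emph{completed} the leg.
\end{enumerate}
A position's answers must jointly be true of some value in $V$. A question with only one permitted answer is answered automatically. Real bidders answer truthfully, and shills answer as if their value were zero.

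\section{Verification}
\subsection{Length}
At each spacing there are at most $N$ completed legs and at most $N$ interrupted legs. A leg and the following roll call use at most $2(\ell/\delta+1)+N$ moves. Scores are below $1$, so a completed leg has $c+\ell<1$. The spacing therefore doubles only while $\delta<1$, and there are $O(\log M)$ spacings. Since $\ell/\delta=A\sqrt{M/2^k}$ at spacing $2^k\eps$, the length is
\[
O\Bigl(NA\sum_{k\ge0}\sqrt{M/2^k}+N^2\log M\Bigr)=O(\sqrt M).
\]

\subsection{Real bidders}
Suppose all answers are truthful. If the auction ends at the first roll call, at most one score exceeds $r$, and any winner pays $r$. Otherwise the last leg was interrupted, because a completed leg leaves two survivors. The final clock then equals the score of the runner who left. The other runner is above the clock, and nobody else is. In both cases the highest score wins if it exceeds $r$, and the winner pays its threshold price.

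Every play is the truthful play of some value profile. A deviating bidder therefore obtains the outcome of a false report in a second-price auction, and cannot gain. Thus the prescribed play is optimal and has ex post incentives. Threshold prices also satisfy KKR's ex post monotonicity condition.

\subsection{Shills}\label{sec:shills}
We first bound the effect of digits on Myerson's identity. A \emph{tail} with spacing $\delta$ and least element $z\in V$ is a set $T=\{z,z+\delta,z+2\delta,\dots\}\cap V$.

\begin{lemma}\label{lem:tail}
If $\delta$ is a multiple of $\eps$, every such tail satisfies $\bigl|\E[\psi(v)\mid v\in T]-z\bigr|\le C\delta$. The difference is zero when $\delta=\eps$.
\end{lemma}
\begin{proof}
Let $\chi(x)=(\varphi(x)-z)f(x)=(x-z)f(x)-(1-F(x))$. Then
\[
\int_z^1\chi=0,\qquad \E[(\psi(v)-z)\one_{v\in T}]=\sum_{v\in T}\int_v^{v+\eps}\chi .
\]
This proves the case $\delta=\eps$. In general, $\chi$ is $C$-Lipschitz, and $|\chi|\le C(1-z)\le C|T|\delta$ on $[z,1]$. Hence $(\delta/\eps)\int_v^{v+\eps}\chi$ differs from $\int_v^{\min(v+\delta,1)}\chi$ by at most $C|T|\delta^2$ for the largest $v\in T$, and by at most $C\delta^2$ for every other $v\in T$. The displayed sum therefore has absolute value at most $C|T|\delta\eps$. Divide by $\Pr(T)\ge|T|\eps f_{\min}$.
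\end{proof}

Fix $R$ and any pure joint strategy of the shills, with real bidders truthful. Let $\Delta$ be the resulting revenue minus the revenue under the prescribed shill strategy at the same real values. We show that $\E\Delta\le0$. Under either strategy, the leader is the only real bidder who can pay. Let $W$ be the leader's virtual value if there is a leader and it does not win, and let $W=0$ otherwise. Thus $W\ge0$.

A subscript on $c$, $\delta$, or $\ell$ denotes its value at a history. Let $\mathcal G$ be the set of histories $g$ such that a leg begins at $g$, a real bidder survives at $g$, a shill is a runner, and this leg is reached and completed with positive probability. For $g\in\mathcal G$, let $B_g$ be the event that play reaches $g$ and at most one real survivor at $g$ has score above $c_g+6N\ell_g$.

\begin{lemma}\label{lem:gain}
With $C$ independent of $A$,
\[
\E\Delta\le-\E W+C\sum_{g\in\mathcal G}\delta_g\Pr(B_g).
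\]
\end{lemma}
\begin{proof}
Fix $j\in R$ and condition on the other real values. Let $y$ be the maximum of $r$ and their scores, so $j$ leads exactly when $s_j>y$. Let $t$ be its price under the prescribed strategy.

Let $h$ be the first history at which a leg begins with $c+\ell\ge y$. The clock is at most $y$ up to $h$, or throughout the play if $h$ does not occur. Let $X$ be the event that $j$ leads, $h$ occurs, and a shill survives at $h$. If $j$ leads and $X$ fails, every shill leaves with a reported score at most $y$. Then $j$ wins at price $t$, and $\Delta=W=0$.

On $X$, let $h'$ be the first history after $h$ at which either $j$ has left or all shills have left. Write $e(\eps)=0$ and $e(\delta)=C\delta$ for $\delta>\eps$.

For each possible $h$ with a surviving shill, the values $v_j$ for which play reaches $h$ and $j$ leads form a tail with spacing $\delta_h$, if there are any. Its least element is a grid point in $[t,t+\delta_h)$. Lemma~\ref{lem:tail} gives
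\[
\E[t\one_X]\ge\E\bigl[(\psi(v_j)-e(\delta_h))\one_X\bigr].
\]
If $j$ wins on $X$, all shills have left at $h'$. Fix such an $h'$ and assign each shill any value consistent with it. The remaining play is truthful for these values. Hence the values $v_j$ for which play reaches $h'$ and $j$ wins form a tail with spacing $\delta_{h'}$. They all pay one threshold price, which is at most the least element of that tail. Lemma~\ref{lem:tail} now gives
\[
\E[(\text{payment of }j)\one_X]\le\E\bigl[(\psi(v_j)+e(\delta_{h'}))\one_{X\cap\{j\text{ wins}\}}\bigr].
\]
Since $\delta_h\le\delta_{h'}$, subtraction yields
\begin{equation}\label{eq:one}
\E[\Delta\one_{j\text{ leads}}]\le-\E[W\one_{j\text{ leads}}]+2\E[e(\delta_{h'})\one_X].
\end{equation}

Suppose $X$ holds and $\delta_{h'}>\eps$. Both $j$ and some shill survived the doubling to $\delta_{h'}$. That shill completed a leg at spacing $\delta_{h'}/2$, and this leg began at some $g\in\mathcal G$. Each spacing has at most $2N$ legs, so
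\[
y\le c_h+\ell_h\le c_{h'}+\ell_{h'}\le c_g+2N(1+\sqrt2)\ell_g+\sqrt2\,\ell_g\le c_g+6N\ell_g .
\]
Thus $B_g$ holds. It follows that $e(\delta_{h'})\one_X\le C\sum_g\delta_g\one_{B_g}\one_{j\text{ leads}}$. Average \eqref{eq:one} over the other values and sum over $j$.
\end{proof}

The next lemma shows that a shill cannot complete a leg without risking the sale.

\begin{lemma}\label{lem:loss}
There are disjoint events $L_g$, for $g\in\mathcal G$, such that $W\ge\kappa\ell_g/4$ on $L_g$ and $\Pr(B_g)\le C\Pr(L_g)/\ell_g$, with $C$ independent of $A$.
\end{lemma}
\begin{proof}
Fix $g$ and omit the subscript on $c,\delta,\ell$. The leg can be completed, so $c+\ell<1$ and $\delta=\ell^2/A^2\le\ell/8$. Let $j$ be the real runner if there is one, and any fixed real survivor otherwise. Define $L_g$ as the event that play reaches $g$, the score of $j$ lies in $(c+\ell/2,c+\ell]$, and the scores of all other real survivors lie in $(c,c+\ell/2]$.

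Only one sequence of answers completes the leg, and the shills' strategy follows that sequence. On $L_g$, therefore, either $j$ is a runner and stops the clock at its score, or both runners are shills and complete the leg. In both cases no real bidder survives the next roll call. So $g$ is the last history at which a leg begins with a real survivor, which makes the events disjoint. Moreover, $j$ leads and loses, and
\[
W=\psi(v_j)\ge\kappa(v_j-r^*)\ge\kappa(\ell/2-2\eps)\ge\kappa\ell/4 .
\]

Conditional on $g$, real values are independent. Each real survivor's possible values form a tail with spacing $\delta$, consisting of all values in its residue class with score above $c$. The tail has at most $2/\delta$ points, of which at most $7N\ell/\delta$ have score at most $c+6N\ell$. Each half of the leg contains at least $\ell/(4\delta)$ of its scores. Point masses differ by a factor at most $\Lambda=f_{\max}/f_{\min}$. A union bound over the one unrestricted survivor in $B_g$ gives
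\[
\Pr(B_g)\le N\,\frac{8\Lambda}{\ell}\,(28N\Lambda)^{N-1}\Pr(L_g).\qedhere
\]
\end{proof}

Combining the lemmas and substituting $\delta_g=\ell_g^2/A^2$,
\[
\E\Delta\le\sum_{g\in\mathcal G}\Pr(L_g)\,\ell_g\Bigl(\frac{C}{A^2}-\frac\kappa4\Bigr).
\]
Choose $A^2\ge4C/\kappa$. Then no joint shill strategy is profitable, for any $R$.

\paragraph{Beliefs.}
Each player conditions the prior on the other players' answers being as prescribed. Given $R$, every history at which the shills have answered as value zero has positive probability. Ex ante optimality therefore gives sequential rationality for the seller at these histories. Ex post incentives give it for every real bidder who has been truthful. After a player's own deviation, assign that player an optimal continuation. The others give such deviations probability zero, so their incentives are unchanged. This completes an optimal, weakly shill-proof equilibrium with ex post incentives and length $O(\sqrt M)$.

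\section{Lower bounds}
Fix any auction of length $D$ and any optimal equilibrium with ex post incentives. Actions may be arbitrary messages, and shills may bid in equilibrium.

Given $R$ and the other values, all winning values of a real bidder pay the same price, since each can imitate the others. That price is at most the least winning value. Every $R$ and every value profile has positive probability, so optimality forces equality. Thus winners pay threshold prices. In particular, the seller earns $\pi(r)$ when one position is real, and no shill strategy can then earn more.

Let all positions other than $1$ and $2$ imitate value zero. For an integer $m$ with $r+(m+1)\eps<1$, list the types of positions $1$ and $2$ with values $r,r+\eps,\dots,r+m\eps$ in order of score as
\[
u_1,u_2,\dots,u_{2m+2}.
\]
Their owners alternate. Let $z_k$ be the threshold price against $u_k$. For $k\le2m$, it is the value of $u_{k+1}$, and $z_{k+2}=z_k+\eps$.

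For $k\le2m$, the plays of $u_k$ and of $u_{k+2}$ against $u_{k+1}$ have different winners. Let $h_k$ be the history at which they separate. The owner of $u_k$ moves there. Both $h_k$ and $h_{k+1}$ lie on the play of $u_{k+1}$ against $u_{k+2}$, and they have different movers. One of them therefore strictly precedes the other.

\subsection{Arbitrary bids}
Call a value \emph{high} if it exceeds $(1+r^*)/2$. High values have probability at least some $\eta>0$ independent of $M$. Take $m=\lfloor\gamma\sqrt M\rfloor$ for a small constant $\gamma>0$.

Fix $k\le2m$, and let only the owner $j$ of $u_{k+1}$ be real. Let its rival imitate $u_k$ from $h_k$ onward and $u_{k+2}$ everywhere else. Values of $j$ consistent with $h_k$ face price $z_k$, and all others face $z_k+\eps$. The value $z_k$ is consistent with $h_k$, so every value at least $z_k$ buys. Revenue is therefore at least
\[
\pi(z_k)+\eps\mu_k,\qquad \mu_k=\Pr(v_j\text{ is high and inconsistent with }h_k).
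\]
This cannot exceed $\pi(r)$. By \eqref{eq:flat}, $\mu_k\le C(m+1)^2\eps<\eta/2$ when $\gamma$ is small and $M$ is large. Thus more than half of the probability of $j$'s high values is consistent with $h_k$.

Suppose $h_{k+1}$ preceded both $h_k$ and $h_{k+2}$. Position $j$ moves at $h_{k+1}$. The history $h_k$ follows the action of $u_{k+1}$ there, and $h_{k+2}$ follows the different action of $u_{k+3}$. No value of $j$ is then consistent with both. This contradicts the preceding conclusion for $k$ and $k+2$.

Consequently, the sequence $h_1,\dots,h_{2m}$ first moves away from the root and then moves toward it, with either part possibly trivial. Each part lies on a single play. One part has at least $m$ histories, so $D\ge m=\Omega(\sqrt M)$.

\subsection{Dominant strategies}
Suppose $h_{k+1}$ precedes $h_k$, and let $j$ be the mover at $h_{k+1}$. Both $u_k$ and $u_{k+2}$ are consistent with $h_{k+1}$. Let the rival imitate $u_k$ after $j$ takes the action of $u_{k+1}$ there, and imitate $u_{k+2}$ otherwise. Type $u_{k+3}$ then pays $z_k+\eps$ under its own strategy and only $z_k$ if it imitates $u_{k+1}$. Its strategy is not dominant.

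With dominant strategies, each $h_k$ therefore precedes $h_{k+1}$. Taking $m$ as large as possible gives $D\ge2m=\Omega(M)$.

\subsection{Ordered bids}
Suppose bids are ordered, and take $m=\lfloor\gamma M\rfloor$ for a small constant $\gamma>0$. Let $P$ be the play of the two top types $u_{2m+1}$ and $u_{2m+2}$. Replacing either by a lower listed type changes the winner or the price. So for $k\le2m$ there is a first move $T_k\le D$ of $P$ at which $u_k$ would act differently. We have $T_k\ne T_{k+1}$, and ordered bids give $T_k\le T_{k+2}$.

Call $u_k$ \emph{early} if $T_k<T_{k-1}$. If neither $u_{2i}$ nor $u_{2i+1}$ is early, then $T_{2i-1}<T_{2i+1}$. This happens for at most $D$ indices $i\le m-1$. Hence one position $j$ owns at least $(m-1-D)/2$ early types.

Let only $j$ be real. Its rival imitates its own top type, with one exception. If $j$ leaves $P$ by the action with which one of its listed types leaves, the rival switches to its lowest listed type that is still consistent. Since bids are ordered, only values below $r+m\eps$ trigger the switch. All sales against the rival's top type are therefore retained, at a price $z\in\{r+m\eps,r+(m+1)\eps\}$. In addition, an early type $u_k$ triggers the switch while $u_{k-1}$ is consistent, so it wins and pays at least $r$. Thus
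\[
\pi(z)+rf_{\min}\eps\,\frac{m-1-D}{2}\le\pi(r).
\]
By \eqref{eq:flat}, $D\ge m-1-C(m+2)^2\eps$, which is $\Omega(M)$ for small $\gamma$.

The English auction with reserve $r$ matches all the linear bounds. It has ordered bids and length $O(M)$, it has dominant strategies \cite{Li}, and it is optimal and weakly shill-proof \cite{KKR}.

\section{Bayesian incentives}
In this section a position's \emph{recorded value} is its value if it is real and zero otherwise.

\subsection{A bounded auction}
Choose multiples of $\eps$,
\[
1=c_0>c_1>\dots>c_K=r,
\]
with gaps at most $\gamma/N$ and with $K=O(N/\gamma)$. The constant $\gamma>0$ will depend only on $F$. In round $k$, positions move in the order $1,\dots,N$. Each passes or announces a value in $[c_k,c_{k-1})$ that is at least the last announcement. The first round with an announcement is the final round, and the last announcer wins. If there is no such round, there is no sale. Real bidders announce their value when permitted and pass otherwise. Shills always pass. Bids are ordered, the leader wins, and the length is $O(N^2)$.

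The winner pays its expected threshold price under these strategies, conditional on the history through its announcement and on winning. Explicitly, suppose $j$ announces $w$ and the previous announcement was $a$. Its price is
\[
\E\max\{a,Z\},
\]
where $Z$ is $\eps$ plus the largest recorded value of the later positions, each conditioned to be below $w$. We set $Z=0$ if $j=N$. If there was no previous announcement, $a$ is replaced by the maximum of $r$ and the earlier recorded values, each conditioned to be below $c_k$. This replacement lies in $[r,c_k]$.

The price is at most $w$, and it is nondecreasing and $1$-Lipschitz in $a$. In particular, it is nondecreasing in rivals' values. Expected revenue equals that of threshold prices.

\paragraph{Real bidders.}
Let $t$ be a bidder's threshold price at the others' recorded values. At any history, the price rule makes the expected utility of any continuation equal to $\E[(v-t)\one_{\text{win}}]$. A bidder who has followed its strategy attains the upper bound $\E(v-t)^+$ by continuing to do so. After its own deviation, assign it an optimal continuation as before.

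\paragraph{Shills.}
By the one-step deviation principle, it suffices to consider one announcement $a$ at an arbitrary history in round $k$, with shills passing afterward. Let $a_0$ be the last announcement, or $r$ if there is none. Let $n$ real positions remain in the round, and write $c=c_{k-1}$. Their values are independent and conditioned to be below $c$.

If one of them has value at least $a$, the announcement preserves the winner and raises its price by at most $a-a_0$. Otherwise the shill wins and earns nothing. If their highest value lies in $[a_0,a)$, passing would have earned at least $a_0$. So there is no gain when $n=0$. When $n\ge1$, the gain multiplied by $F(c)^n$ is at most
\begin{equation}\label{eq:band}
(a-a_0)\bigl(F(c)^n-F(a)^n\bigr)-a_0\bigl(F(a)^n-F(a_0)^n\bigr).
\end{equation}
Since $c-a\le\gamma/N$, this is at most
\[
(a-a_0)\bigl[\gamma f_{\max}F(c)^{n-1}-rf_{\min}F(a)^{n-1}\bigr].
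\]
Also $(F(c)/F(a))^{n-1}\le\exp(\gamma f_{\max}/F(r))$ and $r\ge r^*/2$. The bracket is therefore negative for small $\gamma$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{One move per position}
We now prove Proposition~\ref{prop:once}. For $N=2$, use the preceding auction with $K=1$. Then $c=1$ and $n\le1$. For $n=1$, expression \eqref{eq:band} equals $\pi(a)-\pi(a_0)\le0$, as required.

Let $N\ge3$, and suppose the stated equilibrium exists. By weak shill-proofness, play depends only on recorded values. These are independent, and each is below a grid point $z>0$ with probability $G(z)=1-p+pF(z)$.

\paragraph{What actions reveal.}
On the play in which all values are zero, every position moves and takes an action used by no value at least $r$. Otherwise such a value would fail to win against zeros. Follow this play until three positions have yet to move.

If a mover's value beats the reserve and all earlier movers, and another position has yet to move, then its action reveals that value. Indeed, suppose another value shared the action. Give one later rival the highest value that the larger of the two beats, and give the other later rivals zero. The larger value must win and the smaller must lose, although their plays coincide.

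\paragraph{Prices.}
Let the first of the three remaining positions act as value $a$, where $a=0$ or $r<a<1-\eps$. Put $z=\max\{a,r\}$. Let $j$ move next and $j'$ move last. This order may depend on $a$.

When $j$ wins, its price cannot depend on the value of $j'$. By monotonicity, the price is lowest when that value is zero. If another losing value gave a higher price, a shill at $j'$ would imitate it, since it knows $v_j$.

At its move, $j$ wins with probability $x(v)=G(v)+O(\eps)$ for $v>z$, and $x(v)=0$ for $v<z$. Incentive constraints between adjacent values bound the increments of its expected utility by
\[
\eps x(v-\eps)\le U(v)-U(v-\eps)\le\eps x(v).
\]
Values that never win have utility zero. Since $G\ge1-p$, the price of $j$ is within $O(\eps)$ of
\[
b(v,z)=v-\frac1{G(v)}\int_z^vG(s)\,ds .
\]
The last mover faces a posted price between its highest losing value and its lowest winning value. That price is $\max\{z,v_j\}+O(\eps)$.

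\paragraph{The deviation.}
Suppose all positions other than $j$ and $j'$ are shills. Up to $O(\eps)$, revenue is as follows.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Real positions & Revenue\\
\midrule
Only $j'$ & $\pi(z)$\\[2pt]
Only $j$ & $\Phi_1(z)=\int_z^1b(v,z)f(v)\,dv$\\[2pt]
Both & $\Phi_2(z)=\int_z^1b(v,z)F(v)f(v)\,dv+F(z)\pi(z)+\int_z^1\pi(v)f(v)\,dv$\\
\bottomrule
\end{tabular}
\end{center}
We have $\Phi_1(r^*)>\pi(r^*)$ because $b(v,z)>z$ for $v>z$. Using $r^*f(r^*)=1-F(r^*)$,
\[
\Phi_2'(r^*)=G(r^*)\int_{r^*}^1\Bigl(\frac{F(v)}{G(v)}-\frac{F(r^*)}{G(r^*)}\Bigr)f(v)\,dv>0,
\]
because $F/G$ is strictly increasing when $p<1$. Fix $z^*\in(r^*,1)$ with $\Phi_1(z^*)>\pi(r^*)$ and $\Phi_2(z^*)>\Phi_2(r^*)$, and let $a$ be a nearest grid point.

Suppose the last two positions move in the same order after $a$ as after zero. When exactly those two are real, the shill's gain from imitating $a$ is $\Phi_2(z^*)-\Phi_2(r^*)+O(\eps)$. Suppose instead that the order is reversed. When the only real position is the one that moves last after zero, the gain is $\Phi_1(z^*)-\pi(r^*)+O(\eps)$. Either gain is positive for large $M$, a contradiction.

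\section{Interpretation}
The square root reflects a balance near the monopoly price. Raising the reserve by $m$ grid steps costs the seller an amount of order $(m/M)^2$. Learning that one further step is safe is worth an amount of order $1/M$. The auction must therefore proceed step by step until $m$ has order $\sqrt M$. The digit auction shows that all remaining steps can be compressed into a constant multiple of that time. Although a shilling equilibrium earns more in Marsh's example, permitting such equilibria does not improve any entry of Theorem~\ref{thm:main}.

The closest earlier construction is KKR's screening auction, which runs an English phase and then a second-price auction. The idea of making shills risk winning before values are disclosed comes from there. Its bids are ordered, so for a fixed $F$ in our class it cannot be weakly shill-proof with length $o(M)$. The bisection auction \cite{GHMV} also elicits binary digits, but it starts with the most significant one and was designed without shills. The dominant strategy row is in the spirit of Li's characterization of clock auctions \cite{Li} and is included for comparison. The price rule in the bounded auction is the usual revenue equivalence device \cite{Myerson}.

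Under private communication, Akbarpour and Li \cite{AL} show that credibility, strategy-proofness, and optimality single out the ascending auction. Faster credible auctions are known with cryptographic commitments and fines \cite{FW,EFW,CFK}. The auctions here use neither, and they rely on public actions.

Our results have three main limits. The constant $A$ supplied by the proof grows faster than exponentially in $N$. We construct shill-proof equilibria but do not show that they are unique, so coexistence as in \cite{Marsh} is not excluded. Finally, the bounded auction can violate KKR's monotonicity condition in the winner's own value, because a higher value may end the auction before a rival announces. If the full condition is imposed and $N\ge3$, one move per position is impossible and $O(\sqrt M)$ moves suffice. We do not determine the least length under Bayesian incentives in that case.

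\end{document}
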